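\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\Ms}{\mathcal{M}_\star}
\newcommand{\Mone}{\widehat{\mathcal{M}}_{\mathrm{phase1}}}
\newcommand{\Ml}{\widehat{\mathcal{M}}_{\lambda}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\den}{den}

\title{A Short Proof of Sure Screening and Exact Recovery\\ for Graph Independence Dual Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Independence Dual Screening (GIDS), due to Park, Ye and Chen, screens predictors and responses together by deleting rows and columns from a thresholded cross-correlation matrix. Its main guarantees say that a single correlated block survives the first phase and is recovered exactly in the second. The existing proof follows the noise through the deletions with a stopped supermartingale, under a conditional moment assumption. We derive both guarantees from one union bound and Bernoulli's inequality. The conditional moment assumption is not needed, and our error bound is smaller than the explicit bound of the existing proof. We obtain the stated rate $\exp(-c_1p_0n+c_2p)+\exp(-c_1q_0n+c_2q)$ with explicit constants. Our $c_1$ depends on the block size $(p_0,q_0)$, and an example shows that this dependence cannot be removed.
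\end{abstract}

\section{Introduction}

Studies that pair two high-dimensional data sets, such as DNA methylation and gene expression, usually have to discard most variables on both sides before a model can be fitted. Suppose that $p$ predictors and $q$ responses are observed on $n$ subjects, and that the correlated pairs form a block of $p_0$ predictors and $q_0$ responses. A procedure has the \emph{sure screening} property if it keeps the whole block with high probability. It achieves \emph{exact recovery} if it also keeps nothing else.

Sure screening by marginal correlations goes back to Fan and Lv \cite{FL}, and Li, Zhong and Zhu \cite{LZZ} extended it to multivariate responses. These methods discard only predictors. The GIDS procedure of Park, Ye and Chen \cite{PYC} discards variables on both sides, by a form of greedy peeling for dense subgraphs \cite{AITT,Ch,KM}. Theorems 5.1 and 5.2 of \cite{PYC} assert sure screening and exact recovery with error probability
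\begin{equation}\label{eq:rate}
O\bigl(e^{-c_1p_0n+c_2p}+e^{-c_1q_0n+c_2q}\bigr)\qquad\text{for some }c_1,c_2>0.
\end{equation}

The proof in \cite{PYC} is the only one we know of. Like the earlier analysis of graph canonical correlation \cite{gCCA}, it uses martingales and stopping times. It splits the difference of two row sums into signal and noise, and bounds the noise along the random order of deletions. For exact recovery it then shows that two families of logarithmic constraints on a tuning parameter are compatible.

Our observation is that there is no noise to follow. The signal estimate in \cite{PYC} already works on the event that every sample correlation is close to its population value. On that event, thresholding turns every entry outside the block into an exact zero. The algorithm therefore deletes zero rows and columns until only the block is left, and Bernoulli's inequality shows that the block has the best score. We also show that $c_1$ in \eqref{eq:rate} must be allowed to depend on the block size, a point that the statements in \cite{PYC} leave unspecified.

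The ingredients are not new. That thresholding finds the exact zero pattern is the ``sparsistency'' of Rothman, Levina and Zhu \cite{RLZ}; see also \cite{BL,EK}, and \cite{HR} for thresholded cross-correlations. Our union bound also appears as Lemma 7.1 of \cite{PYC}, and comparing the block separately with larger and smaller rectangles follows that paper. Our contribution is to show that these elementary steps are enough.

Section~\ref{sec:methods} describes the model and the algorithm. Section~\ref{sec:theory} gives the assumption and the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the Supplementary Materials, where Sections~\ref{pf:1} and~\ref{pf:2} contain the entire argument for the two guarantees.

\section{Methods}\label{sec:methods}

The model and the procedure in this section are those of \cite{PYC}, in the form to which the two guarantees refer.

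\subsection{Bipartite Graph Structure}

Let $\rho_{ij}$ and $R_{ij}$ be the population and sample correlations of predictor $X_i$ and response $Y_j$, for $i\in[p]$ and $j\in[q]$. Join $i$ to $j$ when $\rho_{ij}\ne0$. The edges are assumed to form a single biclique $\Ms=I_X\times I_Y$, which we call the \emph{block}, with $|I_X|=p_0\ge1$ and $|I_Y|=q_0\ge1$. More precisely, for some $0<\rho\le\bar\rho\le1$,
\begin{equation}\label{eq:model}
\rho\le|\rho_{ij}|\le\bar\rho\quad\text{for }(i,j)\in\Ms,
\qquad
\rho_{ij}=0\quad\text{for }(i,j)\notin\Ms .
\end{equation}
In the notation of \cite{PYC}, this is the case of one subgraph with $\delta_1=\delta_2=0$. One may always take $\bar\rho=1$.

\subsection{The $\lambda$-Density}

Given a threshold $\varepsilon>0$, put $W_{ij}=|R_{ij}|\,\mathbf 1\{|R_{ij}|>\varepsilon\}$. The \emph{weight} of a set $A$ of pairs is $W(A)=\sum_{(i,j)\in A}W_{ij}$. For $\lambda\in(0,1)$, a nonempty rectangle $A=S\times T$ has $\lambda$-density
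\[
\den_\lambda(A)=\frac{W(A)}{|A|^{\lambda}},\qquad |A|=|S||T|.
\]

\subsection{Greedy Algorithm}

A \emph{line} of a rectangle is one of its rows or columns. Its \emph{mean} is the average of its entries $W_{ij}$ inside the rectangle. Given a target size $(p',q')$, the rows of $S\times T$ are \emph{eligible} if $|S|>p'$, and its columns are eligible if $|T|>q'$. The greedy algorithm repeatedly deletes an eligible line of least mean, and stops when no line is eligible. This is Algorithm 1 of \cite{PYC} with granularity $(k_1,k_2)=(1,1)$, except that we allow any rule for breaking ties. GIDS runs it twice.

\begin{description}
\item[Phase 1.] Start from $[p]\times[q]$ with target $(p_1,q_1)$. The final rectangle is $\Mone$.
\item[Phase 2.] Start from $\Mone$ with target $(1,1)$. Among all rectangles visited, $\Ml$ is one of largest $\lambda$-density.
\end{description}

We assume throughout that $p_1\ge p_0$ and $q_1\ge q_0$, since otherwise neither output is large enough to contain the block.

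\section{Theoretical Properties of GIDS}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

We use only the first of the two assumptions of \cite{PYC}.

\begin{assumption}\label{ass}
There is $s_1>0$ such that, for all $i,j$ and all $t>0$,
\[
\PP(|R_{ij}-\rho_{ij}|>t)\le2\exp\Bigl(-\frac{nt^2}{2s_1^2}\Bigr).
\]
\end{assumption}

The right side is continuous in $t$, so it also bounds $\PP(|R_{ij}-\rho_{ij}|\ge t)$. The dependence among the $R_{ij}$ is unrestricted.

Assumption 2 of \cite{PYC}, which we drop, concerns the difference $D$ of two entries of $W$ that lie outside the block in a common row or column. It requires
\begin{equation}\label{eq:ass2}
\mathbb E[e^{tD}\mid\mathcal F]\le1+4\exp\Bigl(t-\frac{n\varepsilon^2}{2(s_1^2+s_2^2)}\Bigr)\qquad(t>0)
\end{equation}
for some $s_2$, where $\mathcal F$ is generated by the row sums, respectively column sums, computed so far.

\subsection{Theoretical Results}

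Fix a tolerance $a\in(0,\rho/2]$, and let the threshold $\varepsilon$ be any number in $[a,\rho-a]$, possibly chosen from the data. The proofs in \cite{PYC} take $\varepsilon=\rho/2$, which is allowed for every $a$. Put
\[
\delta_a=2pq\exp\Bigl(-\frac{na^2}{2s_1^2}\Bigr),
\qquad
c_1=\frac{a^2}{2s_1^2\max\{p_0,q_0\}},
\qquad c_2=1 .
\]
The first result is the sure screening property, Theorem 5.1 of \cite{PYC}.

\begin{theorem}\label{thm:1}
Under \eqref{eq:model} and Assumption~\ref{ass},
\[
\PP(\Ms\subset\Mone)\;\ge\;1-\delta_a\;>\;1-e^{-c_1p_0n+c_2p}-e^{-c_1q_0n+c_2q}.
\]
\end{theorem}

The second is exact recovery. Theorem 5.2 of \cite{PYC} asserts that some set of $\lambda$ in $(0,1)$ achieves it, and we exhibit such a set.

\begin{theorem}\label{thm:2}
Let $\lambda_a=(\rho-a)/(\bar\rho+a)\in(0,1)$. Under \eqref{eq:model} and Assumption~\ref{ass},
\[
\PP\bigl(\Ml=\Ms\text{ for all }\lambda\in(0,\lambda_a]\bigr)\;\ge\;1-\delta_a\;>\;1-e^{-c_1p_0n+c_2p}-e^{-c_1q_0n+c_2q}.
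\]
\end{theorem}

For example, take $a=\varepsilon=\rho/2$. Then every $\lambda\in(0,\rho/(2+\rho)]$ recovers the block with probability at least $1-\alpha$ once $n\ge8s_1^2\rho^{-2}\log(2pq/\alpha)$. If $\bar\rho=\rho$, any given $\lambda\in(0,1)$ is covered by taking $a$ small enough.

The shorter proof loses nothing quantitatively. Both proofs in \cite{PYC} arrive at the error bound
\begin{equation}\label{eq:old}
2pq\exp\Bigl(-\frac{n\rho^2}{2\eta^2s_1^2}\Bigr)+q^2\,5^p\,e^{-\kappa p_0n}+p^2\,5^q\,e^{-\kappa q_0n},
\qquad
\kappa=\frac{(\eta-2)\rho\,\varepsilon^2}{4\eta(s_1^2+s_2^2)},
\end{equation}
with a parameter $\eta>3$. Our bound $\delta_{\rho/\eta}$ is the first term of \eqref{eq:old} alone, and $\delta_{\rho/2}$ is smaller still. Hence any constants in \eqref{eq:rate} that can be deduced from \eqref{eq:old} can also be deduced from our theorems.

To pass from \eqref{eq:old} to \eqref{eq:rate}, the argument in \cite{PYC} treats the last two terms as dominant. This might suggest that $c_1$ can be chosen independently of the block size. However, for a fixed large block it is the first term that dominates as $n\to\infty$. The next result shows that the version of \eqref{eq:rate} with $c_1$ independent of $(p_0,q_0)$ is false, even under both assumptions of \cite{PYC}. It is not used in the proofs of the theorems.

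\begin{proposition}\label{prop}
Fix $\rho,\varepsilon\in(0,1)$. There are constants $s_1,C>0$, depending only on $\rho$ and $\varepsilon$, with the following property. For all dimensions with $p_1<p$, there is a Gaussian model with i.i.d.\ observations that satisfies \eqref{eq:model} and Assumption~\ref{ass}, and in which
\[
\PP(\Ms\not\subset\Mone)\ge e^{-Cn}\qquad\text{whenever $4$ divides $n$}.
\]
If $q=q_0$, the model also satisfies \eqref{eq:ass2} for every $s_2$.
\end{proposition}

Since $\Ml\subset\Mone$, the same lower bound holds for the failure of exact recovery, whatever $\lambda$ is. Now take $p_0=q_0=q=m$, $p_1=m+1$ and $p=m+2$, and let $n\to\infty$. Then \eqref{eq:rate} forces $c_1\le C/m$, although $\rho$, $\varepsilon$, $s_1$ and $s_2$ do not depend on $m$. For square blocks, our $c_1$ therefore has the best possible order in the block size.

\section{Discussion}\label{sec:disc}

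Both guarantees for GIDS follow from the fact that, with high probability, the thresholded matrix is supported exactly on the block. On that event the order of the deletions, the tie-breaking rule and the dependence among sample correlations play no part.

As in the proofs of \cite{PYC}, $\Ml$ is the first rectangle extracted at a given $\lambda$. The implemented procedure also estimates its thresholds from a mixture model, selects $\lambda$ by a divergence criterion, and repeats the extraction subject to a significance test. Neither proof analyzes those choices. Our theorems do apply to an estimated threshold, if one adds to $\delta_a$ the probability that it falls outside $[a,\rho-a]$. Further extractions contribute no edges on the event used below, because no entry outside the block exceeds a cutoff in that interval.

When $n$ is so small that many spurious correlations pass the threshold, $\delta_a$ and \eqref{eq:old} are both uninformative. A guarantee for GIDS in that regime would need a different argument.

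\section{Supplementary Materials}

\subsection{Proof of Theorem~\ref{thm:1}}\label{pf:1}

\begin{proof}
By Assumption~\ref{ass} and a union bound, with probability at least $1-\delta_a$ we have $|R_{ij}-\rho_{ij}|<a$ for all $i,j$. We work on this event. Since $a\le\varepsilon\le\rho-a$,
\begin{equation}\label{eq:clean}
W_{ij}=0\quad\text{off }\Ms,
\qquad
\rho-a<W_{ij}<\bar\rho+a\quad\text{on }\Ms .
\end{equation}

Call a line \emph{null} if it misses the block. In a rectangle containing the block, null lines have mean zero and all other lines have positive mean. So from such a rectangle the algorithm deletes a null line whenever one is eligible.

In Phase 1, if the rows are eligible then there are more than $p_1\ge p_0$ of them, so one of them is null. The same holds for the columns. By induction, Phase 1 deletes only null lines, and $\Ms\subset\Mone$.

The second inequality of the theorem holds because $2pq\le p^2+q^2<e^p+e^q$, while $c_1p_0$ and $c_1q_0$ are both at most $a^2/(2s_1^2)$.
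\end{proof}

\subsection{Proof of Theorem~\ref{thm:2}}\label{pf:2}

\begin{proof}
We stay on the same event, so Phase 2 starts from a rectangle containing the block. As long as the containment is strict, there is a null line. This line is eligible, because its side also has a line meeting the block and so has size at least two. Hence Phase 2 deletes null lines until it reaches $\Ms$.

Let $0<\lambda\le\lambda_a$. Every earlier rectangle has the same positive weight as $\Ms$ and more entries, so it has smaller $\lambda$-density. Every later rectangle $A$ is a nonempty proper subset of $\Ms$. With $x=|\Ms|/|A|>1$, the bounds \eqref{eq:clean} and Bernoulli's inequality give
\[
\frac{W(\Ms)}{W(A)}
=1+\frac{W(\Ms\setminus A)}{W(A)}
>1+\frac{\rho-a}{\bar\rho+a}\,(x-1)
\ge1+\lambda(x-1)
\ge x^{\lambda}.
\]
This says that $\den_\lambda(\Ms)>\den_\lambda(A)$. Thus $\Ms$ is the unique maximizer, and $\Ml=\Ms$.
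\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

\begin{proof}
Let $(F,G,H,K)$ be a centered Gaussian vector with unit variances, in which $F$ and $H$ have correlation $\rho$ and all other pairs are uncorrelated. Set
\[
X_i=\begin{cases}F,&i\in I_X,\\ G,&i\notin I_X,\end{cases}
\qquad
Y_j=\begin{cases}H,&j\in I_Y,\\ K,&j\notin I_Y,\end{cases}
\]
and draw $n$ independent observations. Then \eqref{eq:model} holds. If $q=q_0$, every $R_{ij}$ outside the block is the sample correlation of $G$ and $H$. In that case $D=0$, and \eqref{eq:ass2} holds for every $s_2$.

Next we check Assumption~\ref{ass}. Let $\hat\mu\in\mathbb R^5$ be the vector of sample means of $X_i$, $Y_j$, $X_i^2$, $Y_j^2$ and $X_iY_j$, and let $\mu=\mathbb E\hat\mu$. Then $R_{ij}=f(\hat\mu)$, where $f$ is smooth near $\mu$ and $f(\mu)=\rho_{ij}$. So there is $\beta\in(0,1/2]$ such that, for $0<t\le2$, the inequality $\|\hat\mu-\mu\|_\infty\le\beta t$ implies $|R_{ij}-\rho_{ij}|\le t$.

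By Bernstein's inequality \cite[Corollary 2.8.3]{V}, the average of $n$ i.i.d.\ sub-exponential variables deviates from its mean by more than $z\in(0,1]$ with probability at most $2e^{-\gamma nz^2}$, where $\gamma>0$ depends only on their law. Applying this to the five coordinates, and using $\min\{1,y\}\le y^{1/4}$, we get
\[
\PP(|R_{ij}-\rho_{ij}|>t)\le\min\bigl\{1,\,10e^{-\gamma\beta^2nt^2}\bigr\}\le2e^{-\gamma\beta^2nt^2/4}.
\]
For $t>2$ the probability is zero. The pair $(X_i,Y_j)$ has one of only two laws, so Assumption~\ref{ass} holds with $s_1$ depending only on $\rho$.

For the lower bound, let $u,v\in\mathbb R^n$ repeat the patterns $(1,1,-1,-1)$ and $(1,-1,1,-1)$. These vectors are centered and orthogonal, and both have length $\sqrt n$. Put $b=\min\{\varepsilon,1-\varepsilon\}/5$. Consider the event that, for every $k\in[n]$, the $k$th observation of $(F,G,H,K)$ is within $b$ of $(u_k,v_k,v_k,v_k)$ in each coordinate. Only four boxes occur here, and each has positive probability depending only on $\rho$ and $\varepsilon$. By independence, the event has probability at least $e^{-Cn}$ for some $C=C(\rho,\varepsilon)$.

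Centering does not increase Euclidean distances. So on this event the centered sample vector of $F$ is within $b\sqrt n$ of $u$, and after scaling to unit length it is within $2b$ of $u/\sqrt n$. The same holds for $G$, $H$ and $K$ with $v$ in place of $u$. Taking inner products, we find for every $j$ that
\[
|R_{ij}|\le4b<\varepsilon\quad(i\in I_X),
\qquad
R_{ij}\ge1-4b>\varepsilon\quad(i\notin I_X).
\]
Thus the rows of $W$ indexed by $I_X$ are zero, and all other rows are entrywise positive. Since $p_1<p$, Phase 1 deletes at least one row, and the first row it deletes belongs to $I_X$.
\end{proof}

\end{document}
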